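# WHICH CONES ADMIT A QUADRATIC COMPLEMENTARITY FORMULATION SATISFYING THE GUIGNARD CONSTRAINT QUALIFICATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow showed that a mathematical program with equilibrium constraints (MPEC) satisfies the Guignard constraint qualification under MPEC-LICQ, so that its local minimizers are KKT points. We determine all proper cones in finite dimensions that can replace the nonnegative orthant in this theorem, when complementarity is expressed by the two cone constraints and finitely many quadratic equations. As usual in conic programming, Guignard's condition includes closedness of the multiplier cone. Up to linear isomorphism, the admissible cones are exactly the spectral polyhedral cones: those that are invariant under a polar representation and meet a section in a polyhedral cone. They include the symmetric cones and the epigraphs of the spectral, nuclear and Ky Fan norms. The exponential cone and all homogeneous cones that are not symmetric are excluded. The single inner product equation suffices exactly for polyhedral cones.

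**Key Words.** Mathematical programs with equilibrium constraints, conic complementarity, Guignard constraint qualification, polar representations, isoparametric submanifolds

# 1 Introduction

Let $K\subseteq V:=\mathbb R^l$ be a *proper* cone, that is, a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. We study the program

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\in K,\quad H(z)\in K^*,\quad \Theta(G(z),H(z))=0,
\end{aligned}\tag{1}
$$

with continuously differentiable data on $\mathbb R^n$. Here $\Theta$ is a finite family of polynomials of degree at most two whose common zero set in $K\times K^*$ is the complementarity set

$$\mathcal C:=\{(x,y)\in K\times K^*\mid \langle x,y\rangle=0\}.$$

We call such a $\Theta$ a *quadratic formulation*. The classical MPEC has $K=\mathbb R^l_+$ and $\Theta(x,y)=\langle x,y\rangle$. Other cones arise, for example, when the lower level of a bilevel program is a conic program.

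The classical MPEC violates most constraint qualifications (CQs). Flegel and Kanzow [9] showed that the Guignard CQ [12] nevertheless follows from the linear independence condition MPEC-LICQ. This explains why the ordinary Karush-Kuhn-Tucker (KKT) conditions remain useful for MPECs.

For other cones the situation is different. With the inner product formulation, the KKT conditions of semidefinite and second-order cone MPECs are in general more restrictive than strong stationarity, see [6, 29, 30]. For the second-order cone, Zhu, Zhang, Zhou and Yang [31] removed this discrepancy by using the Jordan product as $\Theta$. The Guignard CQ for a semidefinite complementarity set is discussed in [22]. In another line of work, Rudolf, Noyan, Papp and Alizadeh [21] and Gowda and Tao [11] count the independent bilinear equations valid on $\mathcal C$.

We ask for which cones *some* quadratic formulation makes the theorem of Flegel and Kanzow true. Theorem 2.6 gives the answer: up to a linear change of coordinates, $K$ must be defined by finitely many linear inequalities in generalized eigenvalues. The precise notion uses polar representations, which Dadok [5] classified in terms of symmetric spaces. Apart from properness, nothing is assumed about $K$. In particular, its symmetry and its semialgebraicity are consequences of the multiplier rule.

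Convex sets invariant under polar representations have been studied in convex analysis [15] and in geometry [3]. The closest precedent for our necessity proof is the work of Farran, Madden and Robertson [8, 16], who obtain polar representations from convex bodies whose symmetry group is transitive on maximal flags of faces. In our setting a compact symmetry group must first be constructed, and the Guignard CQ directly controls only pairs of faces. We pass from pairs to flags by means of Thorbergsson's theorem on isoparametric submanifolds [26].

Section 2 contains the definitions and the main theorem. Sufficiency is proved in Section 3 and necessity in Sections 4 and 5. Section 6 returns to the program (1) and treats particular cones.

We use the following notation. The contingent cone of a set $S$ at $x$ is $\mathcal T_S(x)$, and $S^*:=\{v\mid\langle v,d\rangle\ge0\ \forall d\in S\}$. For a face $F$ of $K$ we put

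$$F^\triangle:=K^*\cap F^\perp,\qquad U_F:=\operatorname{span}F,\qquad W_F:=(F^\triangle)^\perp .$$

The *face of* $x\in K$ is the face $F$ with $x\in\operatorname{ri}F$. For this face, $W_F$ is the lineality space of $\mathcal T_K(x)$. A *nested pair* is a pair of faces $E\subseteq D$, and $[E,D]$ is the set of faces $F$ with $E\subseteq F\subseteq D$.

# 2 Guignard Constraint Qualification

A polynomial of degree at most two that vanishes on $\mathcal C$ vanishes on $K\times\{0\}$ and $\{0\}\times K^*$. Both cones have interior points, so the polynomial has the form $\langle Lx,y\rangle$ with $L$ in

$$\mathfrak g:=\{L\in\mathbb R^{l\times l}\mid \langle Lx,y\rangle=0\ \ \forall (x,y)\in\mathcal C\}.$$

It is known that $L\in\mathfrak g$ if and only if $e^{tL}K=K$ for all real $t$, see [23, 11]. Thus $\mathfrak g$ is the Lie algebra of the group of linear automorphisms of $K$. We denote the identity component of this group by $\mathcal G$. Note that $I\in\mathfrak g$ and

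$$\mathfrak g\,U_F\subseteq W_F\quad\text{for every face }F. \tag{2}$$

Let $\mathcal L\subseteq\mathfrak g$ be the span of the matrices occurring in $\Theta$. The *multiplier cone* at $(x,y)\in\mathcal C$ is

$$\mathcal M_{\mathcal L}(x,y):=\{(y'+L^Ty,\ x'+Lx)\mid y'\in K^*\cap x^\perp,\ x'\in K\cap y^\perp,\ L\in\mathcal L\}.$$

We always have

$$\mathcal M_{\mathcal L}(x,y)\subseteq\mathcal M_{\mathfrak g}(x,y)\subseteq\mathcal T_{\mathcal C}(x,y)^*. \tag{3}$$

Let $\mathcal Z$ be the feasible set of (1), let $z^*\in\mathcal Z$, and let $\mathcal I$ index the components of $g$ active at $z^*$. Then $z^*$ is a KKT point if $\nabla f(z^*)$ belongs to the cone $\mathcal M(z^*)$ of all vectors

$$-g_{\mathcal I}'(z^*)^T\lambda-h'(z^*)^T\mu+G'(z^*)^Tu+H'(z^*)^Tv$$

with $\lambda\ge0$, $\mu$ arbitrary and $(u,v)\in\mathcal M_{\mathcal L}(G(z^*),H(z^*))$.

**Definition 2.1** *The Guignard CQ (GCQ) holds for (1) at $z^*$ if $\mathcal M(z^*)=\mathcal T_{\mathcal Z}(z^*)^*$. The formulation $\Theta$ satisfies GCQ if $\mathcal M_{\mathcal L}(x,y)=\mathcal T_{\mathcal C}(x,y)^*$ for all $(x,y)\in\mathcal C$.*

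The dual of the multiplier cone is the linearized tangent cone. Hence GCQ says that the closed convex hull of the tangent cone equals the linearized cone, and that the multiplier cone is closed. Closedness is automatic in [9]. For conic constraints it is needed for the existence of multipliers and is part of Guignard's hypothesis, see [12, 1].

For $(x,y)\in\mathcal C$, let $F$ be the face of $x$ in $K$ and $F'$ the face of $y$ in $K^*$, and put

$$\Lambda(x,y):=(\operatorname{span}F\times\operatorname{span}F')+\{(Lx,-L^Ty)\mid L\in\mathfrak g\}.$$

**Definition 2.2** *Let $\Psi:=(g_{\mathcal I},h,G,H)$. MPEC-LICQ holds at $z^*$ if the range of $\Psi'(z^*)$ and the subspace $\{0\}\times\{0\}\times\Lambda(G(z^*),H(z^*))$ together span the target space of $\Psi$.*

For $K=\mathbb R^l_+$, the algebra $\mathfrak g$ consists of the diagonal matrices and this is the usual MPEC-LICQ. For every $K$ it holds when $\Psi'(z^*)$ is surjective.

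**Example 2.3** Let $K=K^*=\{x\in\mathbb R^3\mid x_1\ge\|(x_2,x_3)\|\}$. The function $f(x,y)=x_1y_3+x_3y_1$ vanishes on $\mathcal C$, so it is minimized at $x=(1,1,0)$, $y=0$. There $\nabla_yf=(0,0,1)\notin K+\mathbb Rx$. Thus the formulation $\langle x,y\rangle=0$ violates GCQ.

A compact connected group $\Gamma\subseteq O(V)$ with Lie algebra $\mathfrak k$ is called *polar* if some subspace $\mathfrak a\subseteq V$ meets every orbit and satisfies $\mathfrak k\mathfrak a\perp\mathfrak a$. Such a subspace is a *section*.

**Definition 2.4** *A proper cone $K$ is spectral polyhedral if it is invariant under a polar group with a section $\mathfrak a$ for which $K\cap\mathfrak a$ is polyhedral.*

**Example 2.5** The following cones and their products are spectral polyhedral.

- (i) Proper polyhedral cones. Take $\Gamma=\{I\}$ and $\mathfrak a=V$.
- (ii) Symmetric cones, including the second-order and semidefinite cones. Take the identity component of the automorphism group of the Euclidean Jordan algebra, and the span of a Jordan frame [7].
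- (iii) The epigraphs of the spectral, nuclear and Ky Fan norms on $\mathbb R^{p\times q}$. Take $SO(p)\times SO(q)$, and the pairs $(t,X)$ with $X$ diagonal.

We can now state the main result.

**Theorem 2.6** *For a proper cone $K\subseteq\mathbb R^l$ the following statements are equivalent:*

- (a) *there is a quadratic formulation such that, for all continuously differentiable data, every local minimizer of (1) satisfying MPEC-LICQ is a KKT point;*
- (b) *there is a quadratic formulation that satisfies GCQ;*
- (c) *the cone $\mathcal M_{\mathfrak g}(x,y)$ is closed for every $(x,y)\in\mathcal C$;*
- (d) *$K$ is linearly isomorphic to a spectral polyhedral cone.*

All four statements are invariant under replacing $K$ by $AK$ with $A$ invertible: replace $(x,y)$ by $(Ax,A^{-T}y)$ and $L$ by $ALA^{-1}$. The proof is completed in Section 6.

# 3 Sufficient Conditions for Guignard CQ

We use three standard facts about a polar group $\Gamma$ with section $\mathfrak a$. They are the convexity theorem, the slice theorem and the root decomposition, see [5, 14, 17, 2].

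**(P1)** Every orbit meets $\mathfrak a$ in a finite set, and its orthogonal projection onto $\mathfrak a$ is the convex hull of this set.

**(P2)** For $\zeta\in\mathfrak a$, every vector orthogonal to $\mathfrak k\zeta$ is mapped into $\mathfrak a$ by some element of the identity component of the stabilizer of $\zeta$.

**(P3)** There is an orthogonal decomposition $\mathfrak a^\perp=\bigoplus_\alpha R_\alpha$, indexed by nonzero linear forms on $\mathfrak a$, such that the restrictions to $\mathfrak a$ of the elements of $\mathfrak k$ are exactly the maps $\zeta\mapsto\sum_\alpha\alpha(\zeta)w_\alpha$ with $w_\alpha\in R_\alpha$.

**Theorem 3.1** *Let $K$ be spectral polyhedral with respect to $\Gamma$, and let $L_1,\dots,L_q$ be a basis of $\mathfrak k$. Then the formulation*

$$\langle x,y\rangle=0,\qquad\langle L_jx,y\rangle=0\quad(j=1,\dots,q) \tag{4}$$

*satisfies GCQ.*

**Proof.** By (P1), the projection of $K$ onto $\mathfrak a$ is $P:=K\cap\mathfrak a$. Hence the dual cone $P^*$ of $P$ within $\mathfrak a$ is $K^*\cap\mathfrak a$.

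Let $(x,y)\in\mathcal C$. The assertion is invariant under $\Gamma$, so we may assume $x\in\mathfrak a$. Since $y\perp\mathfrak kx$, (P2) allows us to assume $y\in\mathfrak a$ as well.

Let $(u,v)\in\mathcal T_{\mathcal C}(x,y)^*$, with components $u_\alpha,v_\alpha$ in $R_\alpha$. The vectors $\pm(Lx,Ly)$, $L\in\mathfrak k$, are tangent to $\mathcal C$. By (P3),

$$\alpha(x)u_\alpha+\alpha(y)v_\alpha=0\quad\text{for all }\alpha .$$

Whenever $(\alpha(x),\alpha(y))\ne0$ we can therefore write $u_\alpha=-\alpha(y)w_\alpha$ and $v_\alpha=\alpha(x)w_\alpha$. Put $w_\alpha=0$ otherwise, and let $L\in\mathfrak k$ correspond to these vectors as in (P3). The vector $(L^Ty,Lx)=(-Ly,Lx)$ lies in the lineality space of the multiplier cone. After subtracting it, we may assume that

$$u,v\in\nu:=\mathfrak a\oplus\bigoplus_{\alpha(x)=\alpha(y)=0}R_\alpha .$$

Choose $\zeta=x+ty$ such that $\alpha(\zeta)=0$ only if $\alpha(x)=\alpha(y)=0$. By (P3), $\nu=(\mathfrak k\zeta)^\perp$, and every element of $\mathfrak k$ that annihilates $\zeta$ annihilates $x$ and $y$. By (P2) there is thus a $\gamma\in\Gamma$ that fixes $x$ and $y$ and has $\gamma u\in\mathfrak a$.

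For $x''\in P\cap y^\perp$, the segment from $(x,y)$ to $(\gamma^{-1}x'',y)$ lies in $\mathcal C$. Hence $x$ minimizes $\langle\gamma u,\cdot\rangle$ on the polyhedral cone $P\cap y^\perp$. This gives $\langle\gamma u,x\rangle=0$ and, by Farkas' lemma, $\gamma u\in P^*+\mathbb Ry$. Consequently $u=y'+sy$ with $y'\in K^*\cap x^\perp$ and $s\in\mathbb R$.

The same argument, with its own choice of $\gamma$, gives $v=x'+s'x$ with $x'\in K\cap y^\perp$. For $\sigma:=\min\{s,s'\}$ we obtain

$$(u,v)=\big(y'+(s-\sigma)y,\ x'+(s'-\sigma)x\big)+\sigma(y,x),$$

which belongs to the multiplier cone. $\square$

For the cones in Example 2.5 (iii), with variables $(t,X)$ and $(s,Y)$, the equations (4) read $ts+\operatorname{tr}X^TY=0$, $XY^T=YX^T$ and $X^TY=Y^TX$.

# 4 Faces and Automorphisms

Throughout this section and the next we make the following assumption.

**(A)** The cone $\mathcal M_{\mathfrak g}(x,y)$ is closed for every $(x,y)\in\mathcal C$.

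It is unchanged when $(K,\mathfrak g)$ is replaced by $(K^*,\mathfrak g^T)$, so every consequence has a dual version.

Let $(x,y)\in\mathcal C$ and $D=K\cap y^\perp$. Taking $L=-tI$ and $y'=ty$ with $t\ge0$ shows that $\mathcal M_{\mathfrak g}(x,y)$ contains $\{0\}\times(D-\mathbb R_+x)$. By (A) it contains the closure $\{0\}\times\mathcal T_D(x)$. Since $L^Ty\perp D$ for all $L\in\mathfrak g$, we conclude:

$$\text{every }d\in\mathcal T_D(x)\text{ equals }x'+Lx\text{ for some }x'\in D,\ L\in\mathfrak g\text{ with }-L^Ty\in D^\triangle. \tag{5}$$

Part (ii) of the next lemma uses known properties of facially dual complete cones [18, 20]. We include the short arguments.

**Lemma 4.1** *The following hold:*

- (i) *$\mathcal T_K(x)=K+\mathfrak gx$ for all $x\in K$.*
- (ii) *Every face $D$ of $K$ is exposed, so that $D=K\cap W_D$. Moreover $\mathcal T_D(x)=\mathcal T_K(x)\cap U_D$ for $x\in D$.*
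- (iii) *For every face $F$ and all $x\in\operatorname{ri}F$, $y\in\operatorname{ri}F^\triangle$,*

$$W_F=U_F+\mathfrak gx,\qquad U_F^\perp=W_F^\perp+\mathfrak g^Ty. \tag{6}$$

**Proof.** (i) Apply (5) with $y=0$, and use (2).

(ii) For an exposed face $D=K\cap y^\perp$, the dual of (i) gives $D^*=\mathcal T_{K^*}(y)=K^*+\mathfrak g^Ty$. Hence

$$D^*=K^*+D^\perp. \tag{7}$$

Let $F$ be any face and $D=K\cap y^\perp$ the smallest exposed face containing it. If $F\ne D$, some $y'\in D^*$ vanishes on $F$ but not on $D$. By (7) we may take $y'\in K^*$. Then $y+y'$ exposes a smaller face containing $F$, a contradiction. Finally, (7) gives $\mathcal T_D(x)^*=(K^*\cap x^\perp)+D^\perp$, and dualizing proves the formula.

(iii) Write $w\in W_F$ as $k+Lx$ by (i). Then $k\in K\cap W_F=F$. This proves the first identity, and the second is its dual. $\square$

**Lemma 4.2** *Let $F$ be a face and $\mathfrak h$ a Lie algebra of matrices such that $\mathfrak hU_F\subseteq W_F$ and (6) holds with $\mathfrak h$ in place of $\mathfrak g$. For $L\in\mathfrak h$, $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}F^\triangle$, the conditions*

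$$Lx\in U_F,\qquad L^Ty\in W_F^\perp,\qquad LU_F\subseteq U_F,\qquad LW_F\subseteq W_F$$

*are equivalent.*

**Proof.** For $L'\in\mathfrak h$ we have $\langle[L,L']x,y\rangle=0$, that is, $\langle Lx,L'^Ty\rangle=\langle L'x,L^Ty\rangle$. Since $Lx\perp W_F^\perp$ and $L^Ty\perp U_F$, (6) yields

$$Lx\in U_F\iff Lx\perp\mathfrak h^Ty\iff L^Ty\perp\mathfrak hx\iff L^Ty\in W_F^\perp .$$

The first condition does not involve $y$ and the last does not involve $x$. Hence they hold for one choice of $x$ and $y$ if and only if they hold for all choices. This gives the remaining two conditions. $\square$

We write $\mathfrak h_F$ for the set of these $L$. In particular, $\mathfrak g_F$ is the Lie algebra of the stabilizer $\mathcal G_F$ of $F$ in $\mathcal G$.

**Lemma 4.3** *For every nested pair $E\subseteq D$,*

$$W_E\cap U_D=U_E+\mathfrak g_Dx\qquad\forall x\in\operatorname{ri}E, \tag{8}$$

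$$W_D=U_D+W_E+\mathfrak g_Ex\qquad\forall x\in\operatorname{ri}D. \tag{9}$$

**Proof.** The inclusions $\supseteq$ are clear. Fix $y\in\operatorname{ri}D^\triangle$.

Let $x\in\operatorname{ri}E$ and $d\in W_E\cap U_D$. By Lemma 4.1 (ii), $d\in\mathcal T_D(x)$, so $d=x'+Lx$ as in (5). Lemma 4.2 gives $L\in\mathfrak g_D$, and $x'\in K\cap W_E=E$. This proves (8).

Now let $x\in\operatorname{ri}D$, and let $v$ be orthogonal to the right-hand side of (9). The dual of (8), applied to $D^\triangle\subseteq E^\triangle$, reads $U_D^\perp\cap W_E^\perp=W_D^\perp+\mathfrak g_E^Ty$. Hence $v=v_0+L^Ty$ with $v_0\in W_D^\perp$ and $L\in\mathfrak g_E$.

The form $B(L_1,L_2):=\langle L_1L_2x,y\rangle$ on $\mathfrak g$ is symmetric. It is positive semidefinite, because $t\mapsto\langle e^{tL_1}x,y\rangle$ is nonnegative and vanishes at $0$. Since $B(L,L)=\langle v,Lx\rangle=0$, we get $B(L,\cdot)=0$, which means $L^Ty\perp\mathfrak gx$. By (6), $L^Ty\in W_D^\perp$, and so $v\in W_D^\perp$. $\square$

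For a face $E$, let $\pi_E:V\to V/W_E$ be the quotient map and put $K_E:=\pi_E(K)$. By Lemma 4.1, $K+W_E$ is closed with lineality space $W_E$, so $K_E$ is a proper cone. Since all faces of $K$ are exposed, $D\mapsto\pi_E(D)$ is a bijection from $[E,K]$ onto the faces of $K_E$. The group $\mathcal G_E$ acts on $K_E$.

**Proposition 4.4** *For every face $E$ the following hold:*

- (i) *If $\xi_k\to\xi$ in $K_E$, there are $\gamma_k\to I$ in $\mathcal G_E$ such that $\xi_k\in\gamma_k(\xi/2+K_E)$ for large $k$. In particular, the face of $\xi_k$ contains the image under $\gamma_k$ of the face of $\xi$.*
- (ii) *The extreme rays of $K_E$ are the images of finitely many rays under a compact subset of $\mathcal G_E$.*
- (iii) *There is a constant $c$ such that every $\xi\in K_E$ has a preimage in $K$ of norm at most $c\|\xi\|$.*

**Proof.** We use downward induction on $\dim E$. The case $E=K$ is trivial.

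(i) We may assume $\xi\neq0$. Then $\xi=\pi_Ex$ with $x\in\operatorname{ri}D$ and $D\supsetneq E$. Put $\bar U=\pi_EU_D$ and $\bar W=\pi_EW_D$, and let $[\,\cdot\,]$ denote classes in $\bar W/\bar U$. By (9) there is a subspace $\mathfrak m\subseteq\mathfrak g_E$ on which $\iota(L):=[L\xi]$ is an isomorphism onto $\bar W/\bar U$.

Let $\xi'\in K_E$ and $\delta=\|\xi'-\xi\|$. For $L\in\mathfrak m$ with $\|L\|\le1$, the point $e^{-L}\xi'$ belongs to $K_E$, and

$$e^{-L}\xi'=\xi-L\xi+O(\delta+\|L\|^2),\qquad \xi-L\xi\in\bar W .$$

By (iii) for $D$, there is a constant $c_1$ such that

$$S(L):=\{\eta\in K_E\mid e^{-L}\xi'-\eta\in\bar W,\ \|\eta\|\le c_1(\delta+\|L\|^2)\}$$

is nonempty. The set-valued map

$$L\mapsto\{L+\iota^{-1}[e^{-L}\xi'-\eta]\mid\eta\in S(L)\}$$

has a closed graph and nonempty compact convex values. These values have norm at most $c_2(\delta+\|L\|^2)$, with $c_2$ independent of $\xi'$ and $L$. For small $\delta$ the map therefore sends the ball of radius $2c_2\delta$ into itself. Kakutani's theorem gives an $L=O(\delta)$ and an $\eta\in S(L)$ such that $u:=e^{-L}\xi'-\eta\in\bar U$. Since $u=\xi+O(\delta)$ and $\xi\in\operatorname{ri}\pi_ED$, we have $u-\xi/2\in\pi_ED$ for small $\delta$. Thus $\xi'\in e^L(\xi/2+K_E)$.

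(ii) Let the unit vectors $\xi_k\to\xi$ generate extreme rays. By (i), $\mathbb R_+\xi_k=\gamma_k\mathbb R_+\xi$ with $\gamma_k\to I$. Hence the set of extreme rays is compact. Moreover, if $Q$ is a compact neighborhood of $I$ in $\mathcal G_E$, the images of an extreme ray under $Q$ form a neighborhood of it in this set. Finitely many such neighborhoods cover the set.

(iii) Choose preimages in $K$ of generators of the finitely many rays in (ii), and apply the elements of $Q$. This gives the bound on all extreme rays. Since $K_E$ is pointed, every $\xi\in K_E$ is a sum of points on extreme rays whose norms add up to at most a constant times $\|\xi\|$. $\square$

We topologize the set of faces by identifying $F$ with the point $U_F$ of a Grassmannian.

**Corollary 4.5** *The group $\mathcal G$ has finitely many orbits on the set of faces and on the set of nested pairs. Each orbit is compact, and open in the respective set.*

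**Proof.** Every face is reached from $\{0\}$ by a chain of at most $l$ steps, each passing from a face $E$ to a face that corresponds to an extreme ray of $K_E$. Induction along such chains, using Proposition 4.4 (ii), shows that all faces are images of finitely many faces under a compact subset of $\mathcal G$. So there are finitely many orbits, each compact and hence also open. By the open mapping theorem for transitive actions, $F_k\to F$ implies $F_k=\gamma_kF$ with $\gamma_k\to I$ for large $k$.

The set of nested pairs is compact, so it remains to show that its orbits are open. Let $(E_k,D_k)\to(E,D)$. After applying elements tending to $I$, we may assume $E_k=E$. Write $D_k=\gamma_kD$ with $\gamma_k\to I$, and take $x\in\operatorname{ri}D$. Proposition 4.4 (i), applied to $\pi_E\gamma_kx\to\pi_Ex$, gives $D_k\supseteq\gamma_k'D$ with $\gamma_k'\in\mathcal G_E$. Equality holds because the dimensions agree. $\square$

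We next replace $\mathcal G$ by a compact group.

**Proposition 4.6** *The algebra $\mathfrak g$ is reductive, and its center consists of semisimple matrices. There is a compact connected subgroup $\Gamma\subseteq\mathcal G$ with the same orbits on nested pairs as $\mathcal G$.*

**Proof.** We use a fixed point argument of Vinberg [27]. If a matrix $L$ has real eigenvalues, then $e^{tL}$ moves every line, as $t\to\infty$, to a limit that is an eigenline of $L$. Let $T$ be a connected solvable matrix group whose Lie algebra consists of such matrices. Then $T$ has a fixed point in every nonempty compact invariant subset of projective space. This follows by induction along a chain of subalgebras, each an ideal of codimension one in the next. Through the Plücker and Segre embeddings, the statement also applies to products of Grassmannians.

The ideal $[\mathfrak g,\operatorname{rad}\mathfrak g]$ consists of nilpotent matrices [4, Chapter I, §§5, 6]. The corresponding connected group fixes a ray in every $\mathcal G$-orbit of extreme rays. Being normal, it fixes all extreme rays. Being unipotent, it fixes them pointwise, so it is trivial. Hence $\mathfrak g=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s$ is semisimple.

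Write $Z\in\mathfrak z$ as $Z_e+Z_r$, where both summands are real polynomials in $Z$, the matrix $Z_e$ is semisimple with imaginary eigenvalues, and $Z_r$ has real eigenvalues. Choose $t_k\to\infty$ with $e^{t_kZ_e}\to I$. Applying $e^{t_kZ}$ and using compactness, we find an eigenline of $Z_r$ in every orbit of extreme rays. Since $Z_r$ commutes with $\mathcal G$, every extreme ray spans an eigenline of $Z_r$. Thus $Z_r$ is diagonalizable and $e^{tZ_r}K=K$. So both summands lie in $\mathfrak z$, and $\mathfrak z=\mathfrak z_e\oplus\mathfrak z_r$ accordingly.

By the Iwasawa decomposition [13], the connected matrix group with Lie algebra $\mathfrak s$ is a product $\Gamma_0T_0$. Here $\Gamma_0$ is compact and connected, and $T_0$ is connected and solvable with real eigenvalues. Let $\Gamma$ be the closure of $\Gamma_0\exp\mathfrak z_e$, and put $T=T_0\exp\mathfrak z_r$. Then $\Gamma$ is compact and $\mathcal G=\Gamma T$. Every orbit of nested pairs is compact and so contains a fixed point of $T$. Hence $\Gamma$ is transitive on it. $\square$

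# 5 Necessary Conditions for Guignard CQ

We keep assumption (A) and the group $\Gamma$ of Proposition 4.6, with Lie algebra $\mathfrak k$. After a linear change of coordinates we may assume $\Gamma\subseteq O(V)$. For every nested pair we have $\mathfrak g=\mathfrak k+(\mathfrak g_E\cap\mathfrak g_D)$. Therefore *(6) and (8) hold with $\mathfrak k$ in place of $\mathfrak g$.*

We first construct a chain of faces that will provide a section. By averaging, choose $e\in\operatorname{int}K$ fixed by $\Gamma$. Starting from $e$, pass repeatedly from a nonzero point to a nearest point of the relative boundary of its face. The process ends at $0$. Number the points obtained as $p_r=e,\dots,p_1,p_0=0$, with faces

$$\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_r=K .$$

Write $U_i=U_{F_i}$, $W_i=W_{F_i}$, $Y_i=\mathfrak k_{F_i}p_{i-1}$ and $\mathfrak a=\operatorname{span}\{p_1,\dots,p_r\}$. A chain of faces is *saturated* if no face lies strictly between consecutive members.

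**Lemma 5.1** *The chain $(F_i)$ is saturated, and $p_i$ is the orthogonal projection of $e$ onto $U_i$. Moreover $\mathfrak k\mathfrak a\perp\mathfrak a$, and there are orthogonal decompositions*

$$U_i=U_{i-1}\oplus\mathbb R(p_i-p_{i-1})\oplus Y_i,\qquad \mathfrak a^\perp=Y_1\oplus\dots\oplus Y_r. \tag{10}$$

**Proof.** The face $F_i$ contains the ball in $U_i$ with center $p_i$ through $p_{i-1}$. Hence $\mathcal T_{F_i}(p_{i-1})$ is a half-space of $U_i$ with normal $p_i-p_{i-1}$. By Lemma 4.1 (ii) and (8),

$$U_i\cap(p_i-p_{i-1})^\perp=U_i\cap W_{i-1}=U_{i-1}+Y_i. \tag{11}$$

So $\pi_{F_{i-1}}(F_i)$ is a ray, and the chain is saturated. Also $p_i-p_{i-1}\perp U_{i-1}$, which gives the statement about projections.

The vector $e-p_i$ is orthogonal to $U_i$. It is orthogonal to $\mathfrak kp_i$ as well, because $\mathfrak k$ consists of skew matrices that annihilate $e$. By (6), $e-p_i\perp W_i$. For $L\in\mathfrak k$ and $u\in U_i$, (2) now gives

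$$\langle Lp_i,u\rangle=\langle e-p_i,Lu\rangle=0 .$$

Thus $\mathfrak kp_i\perp U_i$. In particular $\langle Lp_i,p_j\rangle=0$ for $j\le i$, and by skew-symmetry for all $i,j$. Together with (11), this proves (10). $\square$

The points $p_i$ and the faces $F_i$ determine each other, so they have the same stabilizers in $\Gamma$. Consider all tuples $(p_1',\dots,p_r')\in V^r$ such that, with $p_0'=0$,

$$(p_{i-1}',p_i')\in\Gamma\cdot(p_{i-1},p_i)\qquad(i=1,\dots,r).$$

Choosing $p_{r-1}',p_{r-2}',\dots$ in turn exhibits this set as an iterated fiber bundle. The fibers are copies of the orbits $\Gamma_{F_i}p_{i-1}$, with tangent spaces $Y_i$. By (10), the set is a compact manifold of dimension $l-r$. Let $\mathcal F$ be the connected component containing the original tuple.

From now on we regard $p_i,F_i,U_i,Y_i$ and $\mathfrak a$ as functions on $\mathcal F$. Every tuple in $\mathcal F$ is a possible outcome of the nearest point construction, so Lemma 5.1 holds at every point. By Corollary 4.5, Proposition 4.6 and connectedness,

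$$\text{for all }i,j,\text{ the values of }(p_i,p_j)\text{ on }\mathcal F\text{ form a single }\Gamma\text{-orbit}. \tag{12}$$

A submanifold of $V$ is *isoparametric* if its normal bundle is flat and the shape operator of every parallel normal field has constant eigenvalues.

**Lemma 5.2** *For suitable $\xi_1,\dots,\xi_r>0$, the map $\Phi=\sum_i\xi_ip_i$ embeds $\mathcal F$ as an isoparametric submanifold $N$ of $V$, contained in a sphere about $0$. The $p_i$ form a parallel frame of its normal bundle.*

**Proof.** At a point of $\mathcal F$, let $A_i$ be the differential of $p_i$, and put $A_\zeta=\sum_i\zeta_iA_i$ for $\zeta\in\mathbb R^r$. Since $A_i$ takes values in $\mathfrak kp_i$, these maps send the tangent space of $\mathcal F$ into $\mathfrak a^\perp$. Both spaces have dimension $l-r$, so the polynomial $\det A_\zeta$ is defined up to a nonzero factor.

This polynomial is nonzero. Indeed, for $w\in Y_i$ the bundle structure provides a tangent vector $\tau$ with $A_{i-1}\tau=w$ and $A_j\tau=0$ for $j\ge i$. For $\zeta_j=\varepsilon^{-j}$ we have $\varepsilon^{i-1}A_\zeta\tau\to w$ as $\varepsilon\to0$. Applying this to bases of the $Y_i$ shows that $A_\zeta$ is onto for small $\varepsilon$.

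We claim that $\det A_\zeta$ is, up to a factor, the same at all points. From $\langle[L,L']p_i,p_j\rangle=0$ we get

$$\langle Lp_i,L'p_j\rangle=\langle Lp_j,L'p_i\rangle\qquad\forall L,L'\in\mathfrak k. \tag{13}$$

By (12), every pair $(A_i\tau,A_j\tau)$ equals $(Lp_i,Lp_j)$ for some $L\in\mathfrak k$. Hence $\langle A_i\tau,A_j\tau'\rangle=\langle A_j\tau,A_i\tau'\rangle$. Choose $\eta$ with $A_\eta$ invertible, and put $S_j=A_jA_\eta^{-1}$. Then $S_i^TS_j=S_j^TS_i$ and $\sum_j\eta_jS_j=I$. So the $S_j$ are symmetric and commute. Thus $\det A_\zeta$ is a multiple of the product of the nonzero linear forms $\sum_j\alpha_j\zeta_j$, where $\alpha$ runs through the joint eigenvalues of the $S_j$.

Let $\alpha_i\ne0$ and $t=\alpha_j/\alpha_i$. A joint eigenvector yields an $L\in\mathfrak k$ with

$$Lp_j=t\,Lp_i,\qquad Lp_i\ne0 .$$

By (13), vectors $Lp_i$ that satisfy this relation for different $t$ are orthogonal. So only finitely many $t$ are possible, and by (12) the set of possible values does not depend on the point of $\mathcal F$. Up to factors, there are therefore only finitely many possibilities for $\det A_\zeta$. Continuity and connectedness prove the claim.

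Choose $\xi>0$ with $\det A_\xi\ne0$. Then $\Phi$ is an immersion with normal space $\mathfrak a$. It is injective, because the partial sum $\sum_{j\le i}\xi_jp_j$ lies in $\operatorname{ri}F_i$ and so determines $F_i$, $p_i$ and the preceding partial sum. The $p_j$ are parallel normal fields, since their derivatives are tangent. Their shape operators $-A_jA_\xi^{-1}$ have constant eigenvalues by the claim. Finally, $\|\Phi\|$ is constant by (12). $\square$

We now use the following structure theorem. Let $N\subseteq V$ be a compact connected isoparametric submanifold contained in a sphere about $0$. Then there is an orthogonal decomposition

$$V=V_0\oplus V_1\oplus\dots\oplus V_s,\qquad N=\{z_0\}\times N_1\times\dots\times N_s, \tag{14}$$

in which each $N_t$ is an irreducible isoparametric submanifold that affinely spans $V_t$ (Terng [25], see also [17]). If $N_t$ has codimension at least three in $V_t$, it is a principal orbit of a polar group on $V_t$ (Thorbergsson [26]). The parallel normal fields of such an orbit are equivariant [17, 2].

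**Lemma 5.3** *Let $\hat\Gamma\supseteq\Gamma$ be the identity component of the group of orthogonal maps of $V$ that preserve $\mathcal F\subseteq V^r$. Then $\hat\Gamma$ is transitive on $\mathcal F$, and it is polar with section $\mathfrak a$.*

**Proof.** Let $P_t$ be the orthogonal projection onto $V_t$ in (14). It maps parallel normal fields of $N$ to parallel normal fields. For $t\ge1$ the image depends only on the coordinate in $N_t$, and for $t=0$ it is constant. In particular, $P_t\Phi$ is a constant linear combination of the $p_i$. Hence $N_t$ and its span $V_t$ are $\Gamma$-invariant for $t\geq1$.

Suppose $N_t$ has codimension at most two. Then two of the fields $P_tp_1,\dots,P_tp_r$ span its normal space, so $P_t\Phi=P_t(ap_i+bp_j)$ for some $i,j$ and constants $a,b$. By (12), the restriction $\Gamma_t$ of $\Gamma$ to $V_t$ is transitive on $N_t$. All fields $P_tp_j$ are equivariant under $\Gamma_t$. In codimension at least three, the structure theorem provides a connected group $\Gamma_t$ with the same two properties.

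The product of the $\Gamma_t$ is transitive on $N$, and all $p_j$ are equivariant under it. So it lies in $\hat\Gamma$ and is transitive on $\mathcal F$.

If $L$ belongs to the Lie algebra of $\hat\Gamma$, then $(Lp_j)_j$ is tangent to $\mathcal F$, and so $L\mathfrak a\perp\mathfrak a$. Every $v\in V$ is normal to $N$ at a maximizer of $\langle v,\cdot\rangle$ on $N$. By transitivity, the orbit of $v$ meets any one fixed normal space $\mathfrak a$. $\square$

The group $\hat\Gamma$ was obtained from a single family of chains. We must still show that it respects all other faces.

**Lemma 5.4** *The group $\hat\Gamma$ leaves $K$ invariant.*

**Proof.** Let $\hat{\mathfrak k}\supseteq\mathfrak k$ be its Lie algebra. Call a face $F$ *compatible* if $\hat{\mathfrak k}U_F\subseteq W_F$. This property is invariant under $\Gamma$, and Lemma 4.2 applies to $\hat{\mathfrak k}$ at every compatible face. It suffices to show that all faces are compatible, for then $\hat{\mathfrak k}\subseteq\mathfrak g$.

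The faces $F_i$ are compatible. Indeed, $Y_j=A_{j-1}(\ker A_j)$, with $A_0=0$. So by (10) the function $U_i$ on $\mathcal F$ is $\hat\Gamma$-equivariant. Its values form one $\Gamma$-orbit. Hence every element of $\hat{\mathfrak k}$ is the sum of an element of $\mathfrak k$ and a map that preserves $U_i$, and (2) applies.

By Lemma 5.1 it is now enough to prove the following claim.

*If $E\subseteq D$ are joined by a saturated chain of compatible faces, then all faces in $[E,D]$ are compatible.*

We use induction on $\dim D-\dim E$. The faces in $[E,D]$ correspond to the faces of $P:=\pi_E(D)$. There is nothing to prove if $\dim P\le1$.

*Case $\dim P=2$.* Then $[E,D]=\{E,F,F',D\}$, where $E$, $F$ and $D$ are compatible. Let $L\in\hat{\mathfrak k}$. We must show $LU_{F'}\subseteq W_{F'}$, and by (2) we may modify $L$ by elements of $\mathfrak k$. Using (6) for $\mathfrak k$ and Lemma 4.2, we first arrange $LU_D\subseteq U_D$. For $x\in\operatorname{ri}E$ we then have

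$$Lx\in W_E\cap U_D=U_E+\mathfrak k_Dx .$$

After subtracting an element of $\mathfrak k_D$, Lemma 4.2 gives $LW_E\subseteq W_E$ as well. Now $L$ induces a skew map of the plane $U_D/(U_D\cap W_E)$. Since $F$ is compatible, $LU_F\subseteq W_F\cap U_D$. The subspaces $U_F$ and $W_F\cap U_D$ project to the same line in this plane, so the induced map has a real eigenvector and must vanish. Hence $LU_{F'}\subseteq LU_D\subseteq W_E\subseteq W_{F'}$.

*Case $\dim P\ge3$.* Let $\mathcal S$ be the set of faces $F$ strictly between $E$ and $D$ for which all faces in $[E,F]\cup[F,D]$ are compatible. By the induction hypothesis, $\mathcal S$ contains the inner members of the given chain, so it is nonempty.

Suppose $F\in\mathcal S$, and let $F'$ lie strictly between $E$ and $D$ and be comparable with $F$. A saturated chain from $E$ to $D$ through $F$ and $F'$ consists of compatible faces. The induction hypothesis then gives $F'\in\mathcal S$.

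Let $\xi_k\to\xi$ be nonzero points of the relative boundary of $P$, corresponding to faces $F^k$ and $F$. By Proposition 4.4 (i), $F^k\supseteq\gamma_kF$ for large $k$, where $\gamma_k\to I$ in $\mathcal G_E$. By Corollary 4.5 and Proposition 4.6, the nested pairs $(E,\gamma_kF)$ and $(\gamma_kF,D)$ eventually lie in the $\Gamma$-orbits of $(E,F)$ and $(F,D)$, respectively. Hence, for large $k$,

$$F\in\mathcal S\iff\gamma_kF\in\mathcal S\iff F^k\in\mathcal S .$$

So membership in $\mathcal S$ is locally constant on the relative boundary of $P$ with the origin removed. This set is connected because $\dim P\ge3$. Therefore $\mathcal S$ contains every face strictly between $E$ and $D$. $\square$

**Theorem 5.5** *If a proper cone $K$ satisfies (A), it is linearly isomorphic to a spectral polyhedral cone.*

**Proof.** In the coordinates chosen above, $K$ is invariant under the polar group $\hat\Gamma$. By Corollary 4.5 and Proposition 4.6, $K$ is the conic hull of finitely many $\Gamma$-orbits, and hence of finitely many $\hat\Gamma$-orbits. By (P1), the projection of $K$ onto $\mathfrak a$ is generated by finitely many points of $K\cap\mathfrak a$. It therefore equals $K\cap\mathfrak a$, which is polyhedral. $\square$

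# 6 Consequences for MPECs

We first carry GCQ over from the set $\mathcal C$ to the program (1). For the nonnegative orthant, the next theorem together with Theorem 3.1 gives [9, Theorem 4.5].

**Theorem 6.1** *Let $K$ be a proper cone and $\Theta$ a quadratic formulation that satisfies GCQ. If MPEC-LICQ holds at a feasible point $z^*$ of (1), then GCQ holds at $z^*$.*

**Proof.** By (3), assumption (A) holds. Put $(x,y)=(G(z^*),H(z^*))$. We first show that $\Lambda(x,y)$ lies in the Clarke tangent cone of $\mathcal C$, which is convex.

The vectors $(Lx,-L^Ty)$ belong to this cone because the flow $(e^{tL},e^{-tL^T})$ preserves $\mathcal C$. Let $u$ lie in the span of the face of $x$, let $(x_k,y_k)\to(x,y)$ in $\mathcal C$, and let $t_k\searrow0$. Proposition 4.4 (i) with $E=\{0\}$ gives $x_k\in\gamma_k(x/2+K)$ with $\gamma_k\to I$. For large $k$, both points $x_k\pm t_k\gamma_ku$ lie in $K$, and hence both are orthogonal to $y_k$. So $(u,0)$ is a Clarke tangent vector. The face of $y$ is treated in the same way.

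Near $z^*$ we have $\mathcal Z=\Psi^{-1}(\mathcal D)$ with $\mathcal D=\mathbb R_-^{|\mathcal I|}\times\{0\}\times\mathcal C$. Put $J=\Psi'(z^*)$, $\mathcal T=\mathcal T_{\mathcal D}(\Psi(z^*))$ and $\Lambda'=\{0\}\times\{0\}\times\Lambda(x,y)$. The subspace $\Lambda'$ consists of Clarke tangent vectors of $\mathcal D$. Hence $\mathcal T+\Lambda'=\mathcal T$, and all limiting normals of $\mathcal D$ at $\Psi(z^*)$ are orthogonal to $\Lambda'$. By MPEC-LICQ, no nonzero limiting normal lies in $\ker J^T$. The constraint system is therefore metrically regular [19, Example 9.44], and $\mathcal T_{\mathcal Z}(z^*)=J^{-1}\mathcal T$.

Let $v\in\mathcal T_{\mathcal Z}(z^*)^*$. If $Jd\in\Lambda'$, then $\pm d$ are tangent to $\mathcal Z$, so $\langle v,d\rangle=0$. By MPEC-LICQ, the formula

$$\langle\eta,Jd+w\rangle:=\langle v,d\rangle\qquad(d\in\mathbb R^n,\ w\in\Lambda')$$

thus defines a vector $\eta$ with $J^T\eta=v$. If $Jd+w\in\mathcal T$, then $Jd\in\mathcal T$ and $\langle v,d\rangle\ge0$. So $\eta\in\mathcal T^*$. Since $\mathcal T_{\mathcal C}(x,y)^*=\mathcal M_{\mathcal L}(x,y)$, this means $v\in\mathcal M(z^*)$. The reverse inclusion always holds. $\square$

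**Proof of Theorem 2.6.** (b)$\Rightarrow$(c) follows from (3), (c)$\Rightarrow$(d) is Theorem 5.5, and (d)$\Rightarrow$(b) is Theorem 3.1. Theorem 6.1 gives (b)$\Rightarrow$(a).

(a)$\Rightarrow$(b) Take $z=(x,y)$, $G(z)=x$, $H(z)=y$ and no other constraints. Then MPEC-LICQ holds everywhere. Every element of $\mathcal T_{\mathcal C}(x,y)^*$ is the gradient of a continuously differentiable function with a local minimum on $\mathcal C$ at $(x,y)$, see [19, Theorem 6.11] and, for the origin of this argument, [10]. By (a), it belongs to $\mathcal M_{\mathcal L}(x,y)$. $\square$

Call $K$ *admissible* if it satisfies the conditions of Theorem 2.6.

**Corollary 6.2** *Let $K\subseteq\mathbb R^l$ be a proper cone.*

- (i) *The single equation $\langle x,y\rangle=0$ satisfies GCQ if and only if $K$ is polyhedral.*
- (ii) *If $l=3$, then $K$ is admissible if and only if it is polyhedral or linearly isomorphic to the second-order cone.*
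- (iii) *If $l\ge3$ and every nonzero face other than $K$ is a ray, then $K$ is admissible if and only if it is linearly isomorphic to the second-order cone.*
- (iv) *A homogeneous cone is admissible if and only if it is linearly isomorphic to a symmetric cone.*

**Proof.** Sufficiency follows in each case from Theorem 3.1 and Example 2.5. We prove necessity.

(i) GCQ at $(x,0)$ implies that $K+\mathbb Rx$ is closed, so it equals $\mathcal T_K(x)$. If $x$ generates an extreme ray, the lineality space of this cone is $\mathbb Rx$. By (2), $\mathcal G$ fixes every extreme ray. By Corollary 4.5 there are only finitely many.

(ii) The group $\Gamma$ fixes an interior point $e$. It is therefore trivial or the group of all rotations about $e$. In the first case $K$ has finitely many extreme rays, and in the second it is circular.

(iii) The extreme rays form a connected set in which the $\Gamma$-orbits are open. So $\Gamma$ is transitive on them, and they all make the same angle with $e$.

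(iv) By Proposition 4.6 the automorphism group is reductive. A homogeneous cone with reductive automorphism group is self-dual for a suitable inner product [28]. $\square$

Part (i) is closely related to the characterization of polyhedral cones by closed radial cones, cf. [24]. By (ii) and (iii), the following cones are not admissible: the exponential cone, the three-dimensional power cones with exponent in $(0,1)\setminus\{1/2\}$, and the $p$-norm cones with $l\ge3$ and $p\in(1,\infty)\setminus\{2\}$. For each of them and each quadratic formulation, some continuously differentiable objective has a local minimizer on $\mathcal C$ that is not a KKT point.

# 7 Conclusion

For proper cones in finite dimensions, a quadratic formulation of complementarity under which MPEC-LICQ implies the Guignard CQ exists exactly when the cone is spectral polyhedral up to linear isomorphism. For these cones the explicit equations (4) suffice. The inner product alone suffices only for polyhedral cones.

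The classification concerns equations of degree at most two and the form of Guignard's condition that guarantees multipliers. We have not classified the cones obtained by allowing equations of higher degree, or by dropping closedness of the multiplier cone.
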